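\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\De}{\mathsf{D}_{\epsilon}}
\newcommand{\TV}{\mathrm{TV}}

\title{Instance-Optimal Private Reinforcement Learning\\ Beyond Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A system that learns from people should respect their attitude to risk and should not expose their data.
We determine how much performance it must give up for differential privacy in a finite Markov decision process (MDP).
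Our results cover every recursive preference that respects stochastic dominance. This includes cumulative prospect theory (CPT), whose Bellman operator need not be convex, Lipschitz, or contractive.
We show that any monotone Bellman equation can be solved at the privacy cost of a single sparse vector test, however many states and iterations are involved.
This gives a polynomial-time learner that releases a policy together with a value function certifying its performance.
The learner is optimal on every MDP and at every state: with a logarithmic factor more data, it certifies at least as much as any other private learner whose certificates hold with high confidence.
The best certifiable value is that of a robust MDP whose ambiguity sets are balls in one explicit divergence.
For contractive preferences, the learner is also minimax optimal up to logarithms among private learners that give no certificate.
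For Tversky--Kahneman weights with exponent $\eta$, horizon $H$, accuracy $\alpha$, and privacy level $\epsilon$, the optimal number of samples per state-action pair is $\widetilde\Theta(H^{2+1/\eta}/\alpha^2+(H^2/\alpha)^{1/\eta}/\epsilon)$.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

Vehicles, medical devices, and other cyber-physical systems increasingly learn their controllers from records of interaction with people.
Reinforcement learning (RL) usually maximizes an expected reward, but people overweight rare events and treat gains differently from losses.
Cumulative prospect theory (CPT) \cite{tk} is the standard model of this behavior.
The records are also sensitive, and differential privacy \cite{dr} is the standard way to protect them.

Rajabi, Ramasubramanian, Al Maruf, and Poovendran \cite{source} brought the two requirements together.
They added Gaussian process noise to CPT-based Q-learning and analyzed the privacy of each iteration.
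Their experiments showed a tradeoff between privacy and utility, and they left its rigorous characterization open.
We give such a characterization for finite MDPs, with the individual record as the unit of privacy.

There are two obstacles.
First, Bellman equations are solved by iteration, and every iteration reads the data.
Paying for each iteration loses a power of the horizon, while perturbing all transition counts once loses a power of the number of states.
Second, CPT lacks the structure on which the analysis of RL normally rests.
It is neither linear nor convex, its weighting functions have infinite slope, and its Bellman equation may have several solutions.

Monotonicity alone overcomes both obstacles.
We lower a value function one coordinate at a time until noisy Bellman inequalities hold.
If the noise is drawn once and then reused, the end point does not depend on the order of the updates.
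The analysis may therefore use a different order for each state, in which that state is examined only when all others have settled.
In this order, the data of the state enter one sparse vector test and nothing else.
Our contributions are as follows.
\begin{itemize}
\item We design an algorithm, \emph{Private Descent}, for arbitrary monotone Bellman equations. Its entire output is $\epsilon$-differentially private, with no composition over states or iterations (Theorem~\ref{Thm:Priv}). On every dataset, its certificate is the best possible up to a constant factor in $\epsilon$ (Theorem~\ref{Thm:Data}).
\item We characterize the privacy-utility tradeoff on every MDP, for every preference and every allocation of samples (Theorem~\ref{Thm:Main}). The largest value that can be certified privately with high confidence is an explicit robust value. Private Descent attains it at all states at once, up to one logarithmic factor in the sample size.
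\item For contractive preferences, we prove that dispensing with certificates gains at most logarithmic factors in the worst case (Theorem~\ref{Thm:Minimax}). We compute the resulting rates for CPT (Corollary~\ref{Cor:CPT}).
\end{itemize}

Section~\ref{Sec:Rel} discusses earlier work, and Section~\ref{Sec:Pre} gives background.
Section~\ref{Sec:Cert} sets up certified RL.
Section~\ref{Sec:Main} contains the algorithm and its analysis.
Section~\ref{Sec:Eval} evaluates the tradeoff for CPT, and Section~\ref{Sec:Con} concludes.

\section{Related Work}\label{Sec:Rel}

This section places our results among those on risk-sensitive RL and on privacy, and identifies the ideas that we borrow.

Estimation of CPT values was studied in \cite{jie}, and CPT-based Q-learning in \cite{beyond,borkar}.
Recent sample complexity bounds treat particular recursive criteria: conditional value at risk \cite{deng}, entropic risk \cite{bahrami}, optimized certainty equivalents \cite{oce}, and distributional robustness \cite{shi}.
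These are worst-case bounds without privacy.
Private RL has been studied for policy evaluation \cite{balle}, Q-learning with functional noise \cite{wang}, exploration \cite{vietri,qiao,he}, and offline learning \cite{qiaooff}.
These works use expected rewards.
The tabular algorithms in \cite{vietri,qiao,qiaooff} protect whole episodes by perturbing every transition count, and their privacy terms carry an extra factor of the number of states.

The inverse sensitivity mechanism is nearly instance-optimal for scalar statistics \cite{asi}, and we use its score function.
General conversions from robustness to privacy \cite{hopkins,auz} lose a factor of the dimension, which here is the number of states.
Our result replaces this factor by a logarithm for monotone fixed points.
The closest algorithm that we know is the multidimensional sparse vector technique for core decomposition \cite{kcore}, where each coordinate crosses its threshold once.
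In a Bellman equation a coordinate may cross arbitrarily often, and the sequence of iterates is not private.

Our proofs use several classical ideas.
Solving for one coordinate of a fixed point last is Beki\'c's principle \cite{bekic}, whose statistical counterpart is the leave-one-out analysis of \cite{aky}.
Bellman inequalities serve as certificates in \cite{sidford,rashid}, and confidence bands are used to bound risk measures in \cite{thomas}.
Private testing is known to be governed by a mixture of Hellinger and total variation distances \cite{canonne}, and Lemma~\ref{Lem:Test} uses the coupling of \cite{kv}.
Theorem~\ref{Thm:Main} is in the spirit of the asymptotic, non-private optimality of robust optimization for one-stage problems \cite{vanparys}.
Describing minimax rates by a modulus of continuity goes back to \cite{donoho}, and Lemma~\ref{Lem:Var} adapts the total variance argument of \cite{azar}.

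\section{Preliminaries}\label{Sec:Pre}

This section fixes the model and collects the facts about privacy that we need.

\subsection{MDPs and Data}

An MDP has a set $\cS$ of $S$ states, actions $1,\dots,A$, and a discount factor $\gamma\in(0,1]$.
Action $a$ in state $s$ produces an \emph{outcome} $(R,s')\in[R_-,R_+]\times\cS$, a reward and a next state, with an unknown law $P_{sa}$.
All laws of outcomes are finitely supported.
A policy $\pi$ assigns an action to each state.

The dataset $D$ contains $n_{sa}\ge1$ outcomes, called \emph{records}, drawn independently from each $P_{sa}$.
The counts are arbitrary, fixed in advance, and public, and $n:=\max n_{sa}$.
We write $D_s$ for the records of state $s$ and $\hat P_{sa}$ for the empirical laws.
Inequalities between vectors hold coordinatewise.

\subsection{Preferences and Cumulative Prospect Theory}

\begin{definition}
A preference $\rho$ assigns a real number to each finitely supported real random variable, so that $\rho(X)\le\rho(Y)$ whenever $\PP(X>t)\le\PP(Y>t)$ for all $t$.
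\end{definition}

Expectation, quantiles, conditional value at risk, and entropic risk are preferences. So is the CPT value
\[
\rho_{cpt}(X)=\int_0^\infty w^+\big(\PP(u^+(X)>z)\big)\,dz-\int_0^\infty w^-\big(\PP(u^-(X)>z)\big)\,dz .
\]
Here $u^+\ge0$ is nondecreasing and vanishes on losses, $u^-\ge0$ is nonincreasing and vanishes on gains, and $w^\pm$ are nondecreasing maps of $[0,1]$ that fix $0$ and $1$.
The experiments in \cite{source} use utilities $|x|^{0.88}$ and the Tversky--Kahneman weights
\begin{equation}\label{Eq:TK}
w(y)=y^\eta\big/\big(y^\eta+(1-y)^\eta\big)^{1/\eta},
\end{equation}
with $\eta=0.61$ for gains and $\eta=0.69$ for losses.

\subsection{Differential Privacy}

\begin{definition}
Two datasets are neighbors if they differ in one record.
An algorithm $M$ is $(\epsilon,\delta)$-private if $\PP(M(D)\in O)\le e^\epsilon\,\PP(M(D')\in O)+\delta$ for all neighbors $D,D'$ and events $O$.
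It is $\epsilon$-private if $\delta=0$.
\end{definition}

This hides both the reward and the next state of a record.
It differs from the notion in \cite{source,wang}, where neighbors are uniformly close reward functions.
We assume $0<\epsilon\le1$ throughout.
Since $1+\epsilon\le e^\epsilon$, the function $g(D):=\PP(M(D)\in O)+\delta/\epsilon$ satisfies
\begin{equation}\label{Eq:Group}
g(D)\le e^{k\epsilon}g(D')\quad\text{if $D$ and $D'$ differ in at most $k$ records.}
\end{equation}
A real function of the data has \emph{sensitivity one} if it changes by at most one between neighbors.

\begin{proposition}[Sparse vector test {\cite[Theorem 3.23]{dr}}]\label{Prop:SV}
Let $f_1,f_2,\dots$ have sensitivity one, and let $\tau\in\mathbb R$.
Let $\xi\sim\mathrm{Lap}(2/\epsilon)$ and $\nu_i\sim\mathrm{Lap}(4/\epsilon)$ be independent Laplace variables.
Reporting the first $i$ with $f_i(D)+\nu_i\ge\tau+\xi$, or that there is none, is $\epsilon$-private.
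\end{proposition}

\subsection{A Divergence for Private Learning}

For laws $p,q$ of an outcome $o$, define
\[
\De(p,q):=\sum_o\phi\big(p(o),q(o)\big),\qquad \phi(a,b):=\frac{(a-b)^2}{a+b+|a-b|/\epsilon},\qquad\phi(0,0):=0 .
\]
We have $\phi(a,b)\le\min\{\epsilon,\frac12\}|a-b|$, and hence $\De\le1$.
Let $\TV$ denote total variation distance and $\chi^2(p\|q):=\sum(p-q)^2/q$.

\begin{lemma}\label{Lem:Div}
(i) $\phi$ is convex and positively homogeneous. Hence $\De$ is jointly convex and does not increase when outcomes are merged.

(ii) $\De(p,q)\le8\De(p,p')+8\De(p',q)$ for every law $p'$.

(iii) There is a law $\tilde p$ with $\frac\epsilon3\TV(p,\tilde p)+\frac16\chi^2(\tilde p\|q)\le\De(p,q)$.
\end{lemma}
\begin{proof}
(i) We have $\phi(a,b)=(a+b)f(\frac{a-b}{a+b})$ for the convex function $f(y)=y^2/(1+|y|/\epsilon)$.

(ii) We show $\phi(a,c)\le8\phi(a,b)+8\phi(b,c)$.
By convexity, $\phi$ grows as one argument moves away from the other, so we may take $b$ between $a$ and $c$.
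One of the two terms on the right then has numerator at least $(a-c)^2/4$, and its denominator is at most twice that of $\phi(a,c)$.

(iii) Let $t=p-q$ and $E=\{|t|\le\epsilon(p+q)/2\}$.
On $E$ we have $p\le3q$, so the denominator of $\phi$ is at most $6q$.
Off $E$ it is at most $3|t|/\epsilon$.
Thus $\De(p,q)\ge\frac16\sum_Et^2/q+\frac\epsilon3\sum_{E^c}|t|$.
Obtain $t'$ from $t1_E$ by scaling down the heavier of its positive and negative parts until $\sum t'=0$.
Then $\tilde p=q+t'$ is a law, and $\chi^2(\tilde p\|q)\le\sum_Et^2/q$.
Also $2\TV(p,\tilde p)=\sum_{E^c}|t|+|\sum_Et|\le2\sum_{E^c}|t|$, because $\sum t=0$.
\end{proof}

\begin{lemma}\label{Lem:Test}
Let $M$ be $(\epsilon,\delta)$-private.
Let $\PP_p$ be the law of its output when $k$ given records are drawn independently from $p$, and the remaining records are independent of these and have a fixed law.
For every event $O$,
\begin{align}
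\PP_p(O)+\delta/\epsilon&\le e^{3k\epsilon\TV(p,q)}\big(\PP_q(O)+\delta/\epsilon\big),\label{Eq:KV}\\
\PP_p(O)&\le e^{9k\De(p,q)}\Big(\sqrt{\PP_q(O)}+\delta/\epsilon\Big).\label{Eq:Test}
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda=\TV(p,q)$, and write $p=(1-\lambda)p_0+\lambda p'$ and $q=(1-\lambda)p_0+\lambda q'$.
Either sample can be produced by drawing all $k$ records from $p_0$ and then redrawing each with probability $\lambda$.
The number $K$ of redrawn records is independent of the first draw.
By (\ref{Eq:Group}),
\[
\EE_pg\le\EE[e^{\epsilon K}]\,\EE_{p_0}g\le e^{2k\lambda\epsilon}\,\EE_{p_0}g,\qquad
\EE_qg\ge\EE[e^{-\epsilon K}]\,\EE_{p_0}g\ge e^{-k\lambda\epsilon}\,\EE_{p_0}g .
\]
This proves (\ref{Eq:KV}).
Now take $\tilde p$ from Lemma~\ref{Lem:Div}(iii).
The Cauchy--Schwarz inequality gives $\PP_{\tilde p}(O)^2\le(1+\chi^2(\tilde p\|q))^k\,\PP_q(O)$.
Combining this with (\ref{Eq:KV}) for $p$ and $\tilde p$ proves (\ref{Eq:Test}).
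\end{proof}

\section{Certified Reinforcement Learning Beyond Expectation}\label{Sec:Cert}

This section defines values, certificates, and the robust value that will describe the tradeoff.
We need only that values are bounded.

\begin{assumption}\label{As:Bound}
There is an interval $I=[v_-,v_+]$ with $\rho(R_-+\gamma v_-)\ge v_-$ and $\rho(R_++\gamma v_+)\le v_+$.
\end{assumption}

For CPT with sublinear utilities, every sufficiently large symmetric interval works.
For a law $p$ and $V\in I^\cS$, let
\[
B(p,V):=\rho\big(R+\gamma V(s')\big),\qquad(R,s')\sim p .
\]
This is the quantity estimated by the algorithm in \cite{source}.
It lies in $I$ and is nondecreasing in $V$.
By Tarski's theorem \cite{tarski}, a nondecreasing map $T$ of $I^\cS$ into itself has a greatest fixed point, which dominates every $V$ with $V\le TV$.
We define the value $V^\pi$ as the greatest solution of $V(s)=B(P_{s\pi(s)},V)$, and $V^*$ as the greatest solution of $V(s)=\max_aB(P_{sa},V)$.
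It follows that $V^\pi\le V^*$, with equality for a policy $\pi^*$ that is greedy for $V^*$.
Solutions need not be unique.
With utilities $|x|^{0.88}$, a single state with zero reward already has three.

Values are reported on a finite grid $\cG\subset I$ that contains $v_-$ and $v_+$.
Let $m:=|\cG|$ and $N:=SAm$.

\begin{definition}
A pair $(\pi,V)$ with $V\in\cG^\cS$ is a certificate for $P$ if $V(s)\le B(P_{s\pi(s)},V)$ for all $s$.
A learner is $\beta$-sound if, for every $P$, it outputs a certificate for $P$ with probability at least $1-\beta$.
\end{definition}

A certificate proves that $V^\pi\ge V$.
This is how pessimistic RL algorithms establish their guarantees \cite{sidford,rashid}.

We use one construction repeatedly.
A \emph{family of tests} assigns to each triple $(s,a,u)$ with $u\in\cG\setminus\{v_-\}$ a condition on $V\in\cG^\cS$ that stays true when $V$ increases.
State $s$ is \emph{supported} at $V$ if $V(s)=v_-$, or if $V$ passes the test $(s,a,V(s))$ for some $a$.
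A vector is supported if every state is supported at it.
The \emph{descent} starts from $V\equiv v_+$.
While some state is unsupported, it lowers the value of one such state to the next grid point.

\begin{lemma}\label{Lem:Descent}
In whatever order states are chosen, the descent stops within $Sm$ steps at the greatest supported vector.
Moreover, for each $s\in\cS$ and $u\in\cG$, there is a greatest vector $V^{s,u}$ among those with $V(s)=u$ at which all states other than $s$ are supported.
\end{lemma}
\begin{proof}
Each state is lowered fewer than $m$ times, and the final vector is supported.
Let $U$ be supported, let $V\ge U$, and let $s$ be unsupported at $V$.
If $V(s)=U(s)$, then $s$ would be supported at $V$ by monotonicity.
So $V(s)>U(s)$, and $V\ge U$ still holds after the step.
For $V^{s,u}$, apply the same argument with coordinate $s$ frozen at $u$ and never tested.
\end{proof}

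\begin{definition}\label{Def:Robust}
The robust value $U_r(P)$ is the greatest supported vector for the tests
\[
B(q,V)\ge u\quad\text{for all laws $q$ with }n_{sa}\,\De(P_{sa},q)\le r .
\]
\end{definition}

Thus $U_r(P)$ is the optimal value, computed on the grid, of a robust MDP \cite{iyengar} in which each law may move by $r/n_{sa}$ in the divergence $\De$.
It is nonincreasing in $r$.

\section{Optimal Privacy-Preserving RL}\label{Sec:Main}

This section contains our main results.
We describe the algorithm and prove that it is private.
We then prove that it is optimal on every dataset, on every MDP, and in the minimax sense.

\subsection{Algorithm}

Algorithm~\ref{Alg} reads the data through \emph{scores} $c_{sa}(u,V)$.
A score measures how firmly the data support the claim that action $a$ in state $s$ is worth at least $u$ when the continuation value is $V$.
Scores are \emph{admissible} if $c_{sa}(u,V)$ depends on the data only through $D_s$, has sensitivity one, and is nondecreasing in $V$.
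Two choices are given below.

\begin{algorithm}[h]
\caption{Private Descent}\label{Alg}
\begin{algorithmic}[1]
\REQUIRE Admissible scores $c_{sa}$; privacy level $\epsilon$; parameter $L>0$
\STATE Draw independent $\xi_s\sim\mathrm{Lap}(2/\epsilon)$ and $\nu_{sau}\sim\mathrm{Lap}(4/\epsilon)$ for all $s$, $a$, and $u\in\cG\setminus\{v_-\}$
\STATE Define the test $(s,a,u)$ by $c_{sa}(u,V)+\nu_{sau}\ge1+6L/\epsilon+\xi_s$
\STATE Set $\hat V\equiv v_+$
\WHILE{some state $s$ is unsupported at $\hat V$}
\STATE Lower $\hat V(s)$ to the next grid point
\ENDWHILE
\STATE Let $\hat\pi(s)$ be the least $a$ such that $\hat V$ passes the test $(s,a,\hat V(s))$, or $1$ if $\hat V(s)=v_-$
\RETURN $(\hat\pi,\hat V)$
\end{algorithmic}
\end{algorithm}

A test may be evaluated many times, and it uses the same noise each time (\emph{Lines 1--2}).
Only the final pair is released (\emph{Line 8}).
The algorithm computes $O(S^2Am)$ scores.

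\subsection{Privacy Analysis}

The following lemma reduces the whole computation, as seen from one state, to a single scan.
The vectors $V^{s,u}$ are those of Lemma~\ref{Lem:Descent} for the noisy tests.
They depend only on the data and noise of states other than $s$.

\begin{lemma}\label{Lem:Scan}
For every $s$, the value $\hat V(s)$ is the largest $u$ such that $s$ is supported at $V^{s,u}$, and $\hat V=V^{s,\hat V(s)}$.
\end{lemma}
\begin{proof}
If $s$ is supported at $V^{s,u}$, then $V^{s,u}$ is a supported vector. Hence $V^{s,u}\le\hat V$ and $u\le\hat V(s)$.
Now let $u=\hat V(s)$.
Then $\hat V\le V^{s,u}$ by the definition of $V^{s,u}$.
The two vectors agree at $s$, so $s$ is supported at $V^{s,u}$ by monotonicity.
By the first step, the vectors are equal.
\end{proof}

\begin{theorem}\label{Thm:Priv}
For all admissible scores, Algorithm~\ref{Alg} is $\epsilon$-private.
\end{theorem}
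\begin{proof}
Let two neighbors differ in a record of state $s$, and condition on the noise of all other states.
The vectors $V^{s,u}$ are then fixed, and are the same for both datasets.
List the functions $c_{sa}(u,V^{s,u})$, $u>v_-$, by decreasing $u$ and then by increasing $a$.
They have sensitivity one as functions of $D_s$.
By Lemma~\ref{Lem:Scan}, $(\hat V(s),\hat\pi(s))$ is the first pair $(u,a)$ in the list whose noisy test succeeds, or $(v_-,1)$ if there is none.
This pair is $\epsilon$-private by Proposition~\ref{Prop:SV}.
It determines $\hat V=V^{s,\hat V(s)}$, and then the actions at all other states, without further use of $D_s$ or the noise of $s$.
Averaging over the conditioned noise completes the proof.
\end{proof}

\subsection{Optimality on Every Dataset}

We first state two lemmas, one for each direction of the optimality results.
Let $Z:=\lceil12L/\epsilon\rceil$.

\begin{lemma}\label{Lem:Noise}
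With probability at least $1-Ne^{-L}$, both of the following hold.
\begin{enumerate}
\item[(i)] If $\hat V(s)>v_-$, then $c_{s\hat\pi(s)}(\hat V(s),\hat V)\ge1$.
\item[(ii)] $\hat V\ge U$ for every $U$ that is supported for the tests $c_{sa}(u,V)\ge Z+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $N$ noise variables.
With the stated probability, all satisfy $|\xi_s|\le2L/\epsilon$ and $|\nu_{sau}|\le4L/\epsilon$.
A noisy test then fails if its score is below $1$, and succeeds if its score is at least $Z+1$.
Now use Lemma~\ref{Lem:Descent}.
\end{proof}

An ambiguity set may be infinite, so a union bound over it is not available.
The next lemma shows that a short list of its members, fixed in advance, refutes every excessive certificate.

\begin{lemma}\label{Lem:Witness}
Let each $\mathcal F_{sa}$ be a set of nondecreasing functions on $\cG^\cS$.
Let $W$ be the greatest supported vector for the tests ``$f(V)\ge u$ for all $f\in\mathcal F_{sa}$.''
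There is a list of at most $N$ triples $(s,a,f)$ with $f\in\mathcal F_{sa}$ such that, whenever $V\in\cG^\cS$, $V\not\le W$, and $\pi$ is a policy, some triple satisfies
\begin{equation}\label{Eq:Refute}
\pi(s)=a\quad\text{and}\quad f(V)<V(s).
\end{equation}
\end{lemma}
\begin{proof}
Let $V^0\ge V^1\ge\dots$ be a descent ending at $W$, where step $j$ lowers state $s_j$.
Since $s_j$ is unsupported at $V^j$, for each $a$ there is $f_{ja}\in\mathcal F_{s_ja}$ with $f_{ja}(V^j)<V^j(s_j)$.
List the triples $(s_j,a,f_{ja})$.
If $V\not\le W$, there is $j$ with $V\le V^j$ and $V\not\le V^{j+1}$.
Then $V(s_j)=V^j(s_j)$.
For $a=\pi(s_j)$ we obtain $f_{ja}(V)\le f_{ja}(V^j)<V(s_j)$.
\end{proof}

Consider now any data-dependent Bellman maps $F_{sa}(V;D_s)\ge v_-$ that are nondecreasing in $V$.
One example is $B(\hat P_{sa},V)$, but the dependence on $D_s$ is arbitrary and the data need not be random.
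Call $(\pi,V)$ a \emph{certificate for $D$} if $V\in\cG^\cS$ and $V(s)\le F_{s\pi(s)}(V;D_s)$ for all $s$.
Let $W_b(D)$ be the greatest supported vector for the tests
\[
F_{sa}(V;D'_s)\ge u\quad\text{for all $D'_s$ that differ from $D_s$ in at most $b$ records.}
\]

\begin{theorem}\label{Thm:Data}
Let $0<\beta<1$.
\begin{enumerate}
\item[(i)] There is an $\epsilon$-private algorithm that, on every $D$ and with probability at least $1-\beta$, outputs a certificate for $D$ with $\hat V\ge W_b(D)$, where $b=\lceil12\ln(N/\beta)/\epsilon\rceil$.
\item[(ii)] Let $\delta\le\epsilon\beta$. Suppose that an $(\epsilon,\delta)$-private algorithm outputs a certificate $(\pi,V)$ with probability at least $1-\beta$ on every dataset. Then on every $D$, with probability at least $1-2N\sqrt\beta$, we have $V\le W_b(D)$, where $b=\lfloor\ln(1/\beta)/(2\epsilon)\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
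(i) Take $L=\ln(N/\beta)$.
Let $c_{sa}(u,V)$ be the least number of records of $D_s$ that must be changed to make $F_{sa}(V;\cdot)<u$, capped at $Z+1$.
These scores are admissible.
A score is at least $1$ exactly when $F_{sa}(V;D_s)\ge u$, and equals $Z+1$ exactly when this inequality survives any $Z$ changes.
Apply Theorem~\ref{Thm:Priv} and Lemma~\ref{Lem:Noise}.

(ii) Apply Lemma~\ref{Lem:Witness} to $W_b(D)$, and fix a listed triple $(s,a,F_{sa}(\cdot;D'_s))$.
When $D_s$ is replaced by $D'_s$, an output satisfying (\ref{Eq:Refute}) is not a certificate, so this event has probability at most $\beta$.
By (\ref{Eq:Group}), its probability on $D$ is at most $e^{b\epsilon}(\beta+\delta/\epsilon)\le2\sqrt\beta$.
Sum over the list.
\end{proof}

For $\beta\le(2N)^{-4}$, the two values of $b$ differ by at most a universal constant factor.

\begin{remark}
Theorem~\ref{Thm:Data} requires no discounting.
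It covers zero-sum stochastic games, with $a$ ranging over a finite set of mixed strategies and $F_{sa}$ minimizing over the opponent's reply.
Its proof is unchanged if neighbors differ by adding or removing a record, which also hides the visit counts.
\end{remark}

\subsection{Optimality on Every MDP}

We now require a certificate for the unknown $P$, and use scores that are easy to compute.

Fix $V$ and write $X=R+\gamma V(s')$.
Its least possible value is $x_0=R_-+\gamma\min V$, attained at some \emph{worst outcome}.
Let $h:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $h(0)=0$.
For a law $p$, sort its outcomes by decreasing $X$, with cumulative masses $0=y_0\le y_1\le\cdots$.
Let $h[p]$ give mass $h(y_i)-h(y_{i-1})$ to the $i$th outcome, and add the remaining mass $1-h(1)$ to a worst outcome.
By construction and by Lemma~\ref{Lem:Div}(i),
\begin{align}
h[p](X>t)&=h\big(p(X>t)\big)\quad\text{for }t\ge x_0,\label{Eq:Tail}\\
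\De(p,h[p])&\le\int_0^1\phi\big(1,h'(y)\big)\,dy+\phi\big(0,1-h(1)\big).\label{Eq:Cost}
\end{align}

Let $L=\ln(3nN/\beta)$ and $\theta(y)=\arcsin\sqrt y$.
For the pair $(s,a)$, put $\kappa=\sqrt{L/n_{sa}}$ and
\[
\ell(y)=\sin^2\big((\theta(y)-\kappa)_+\big),\qquad \sigma_z(y)=(y-z/n_{sa})_+,\qquad h_z=\ell\circ\sigma_z .
\]
The map $\ell$ accounts for sampling error, and $\sigma_z$ turns the best $z$ records into worst outcomes.
We use the scores
\begin{equation}\label{Eq:Score}
c_{sa}(u,V):=\#\big\{z\in\{0,\dots,Z\}:B(h_z[\hat P_{sa}],V)\ge u\big\}.
\end{equation}

By (\ref{Eq:Tail}), $B(h_z[\hat P_{sa}],V)$ is nondecreasing in $V$ and nonincreasing in $z$.
Changing one record moves each empirical tail probability by at most $1/n_{sa}$, which is offset by changing $z$ by one.
The scores are therefore admissible.
All $z\ge n_{sa}$ give the same law, so a score needs at most $n+1$ evaluations of $\rho$, each on at most $n+1$ atoms.
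Given a routine for $\rho$, the running time is polynomial in $S$, $A$, $m$, and $n$.

\begin{lemma}\label{Lem:Band}
Fix $(s,a)$ and $V$, and let $F(t)=P_{sa}(X>t)$ and $\hat F(t)=\hat P_{sa}(X>t)$.
\begin{enumerate}
\item[(i)] With probability at least $1-2ne^{-L}$, we have $\ell(\hat F(t))\le F(t)$ and $\ell(F(t))\le\hat F(t)$ for all $t$.
\item[(ii)] For every law $p$, we have $n_{sa}\De(p,\ell[p])\le5L\ln(en)$ and $n_{sa}\De(p,\sigma_z[p])\le2\epsilon z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $k=n_{sa}$.
We may write $\hat F=G\circ F$, where $G$ is the empirical distribution function of $k$ uniform variables.
It suffices to show $|\theta(G(y))-\theta(y)|\le\kappa$ for all $y$.
Suppose $\theta(G(y))>\theta(y)+\kappa$ with $G(y)=j/k$.
Then $\theta(j/k)>\kappa$ and $y<\ell(j/k)$, so $G(\ell(j/k))\ge j/k$.
For each such $j$, Chernoff's bound gives this event probability at most $\exp(-k\,\mathrm{kl}(j/k,\ell(j/k)))$, where $\mathrm{kl}$ is the binary relative entropy.
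By Jensen's inequality,
\[
\mathrm{kl}(y,y')\ge-2\ln\cos\big(\theta(y)-\theta(y')\big)\ge\big(\theta(y)-\theta(y')\big)^2 .
\]
So the probability is at most $e^{-k\kappa^2}=e^{-L}$.
Sum over $1\le j\le k$, and treat the other sign by the symmetry $y\mapsto1-y$.

(ii) The bound for $\sigma_z$ follows from (\ref{Eq:Cost}) and $\phi(a,b)\le\epsilon|a-b|$.
For $\ell$, substituting $y=\sin^2\theta$ turns the integral in (\ref{Eq:Cost}) into
\[
\int_0^{\pi/2}\phi\big(\sin2\theta,\ \sin(2(\theta-\kappa)_+)\big)\,d\theta .
\]
The two arguments differ by at most $2\kappa$, and $\sin2\theta\ge x:=\min\{\theta,\pi/2-\theta\}$.
The integral is thus at most
\[
2\int_0^1\min\{2\kappa,4\kappa^2/x\}\,dx\le4\kappa^2+4\kappa^2\ln n,
\]
where we used $\kappa^2\ge1/n$.
Finally, $1-\ell(1)\le\kappa^2$.
\end{proof}

We can now characterize the privacy-utility tradeoff.

\begin{theorem}\label{Thm:Main}
Let $\rho$ be any preference satisfying Assumption~\ref{As:Bound}, and let $0<\beta<1$.
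The following hold for all counts $(n_{sa})$ and every MDP $P$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{Alg} with the scores (\ref{Eq:Score}) is $\epsilon$-private. With probability at least $1-\beta$, its output is a certificate for $P$ and
\[
V^{\hat\pi}\ge\hat V\ge U_r(P),\qquad r=2304\ln(en)\ln(3nN/\beta).
\]
\item[(ii)] Let $(\pi,V)$ be the output of any $\beta$-sound, $(\epsilon,\delta)$-private learner with $\delta\le\epsilon\sqrt\beta$. With probability at least $1-2N\beta^{1/4}$,
\[
V\le U_r(P),\qquad r=\tfrac1{36}\ln(1/\beta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Privacy is Theorem~\ref{Thm:Priv}.
Let $U=U_r(P)$.
For each $(s,a)$, apply Lemma~\ref{Lem:Band}(i) at $U$ and at the $m-1$ vectors $V^{s,u}$ with $u>v_-$.
This is allowed because $U$ is deterministic and $V^{s,u}$ is independent of $D_s$.
These $N$ events and that of Lemma~\ref{Lem:Noise} all hold with probability at least $1-3nNe^{-L}=1-\beta$.
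We assume that they do.

We first check that the output is a certificate.
At a state with $\hat V(s)=v_-$ there is nothing to prove.
Otherwise let $a=\hat\pi(s)$.
Lemma~\ref{Lem:Noise}(i) gives $\hat V(s)\le B(\ell[\hat P_{sa}],\hat V)$.
By Lemma~\ref{Lem:Scan}, $\hat V$ is one of the vectors $V^{s,u}$, so $\ell(\hat F)\le F$ holds at $\hat V$.
By (\ref{Eq:Tail}), $B(\ell[\hat P_{sa}],\hat V)\le B(P_{sa},\hat V)$, as required.

Next let $U(s)>v_-$, and let $a$ be an action that supports $s$ in Definition~\ref{Def:Robust}.
With outcomes ordered according to $U$, put $q=\ell[\sigma_Z[\ell[P_{sa}]]]$.
Lemma~\ref{Lem:Div}(ii), Lemma~\ref{Lem:Band}(ii), and $Z\le13L/\epsilon$ give
\[
n_{sa}\De(P_{sa},q)\le64\big(10L\ln(en)+26L\big)\le r .
\]
Hence $B(q,U)\ge U(s)$.
For $t\ge x_0$ we have $q(X>t)=h_Z(\ell(F(t)))\le h_Z(\hat F(t))$.
Therefore $B(h_Z[\hat P_{sa}],U)\ge U(s)$, and so $c_{sa}(U(s),U)=Z+1$.
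Lemma~\ref{Lem:Noise}(ii) gives $\hat V\ge U$.

(ii) Apply Lemma~\ref{Lem:Witness} to $U_r(P)$, and fix a listed triple $(s,a,B(q,\cdot))$.
Consider the MDP obtained from $P$ by replacing the single law $P_{sa}$ with $q$.
There, the event (\ref{Eq:Refute}) has probability at most $\beta$, by soundness.
By (\ref{Eq:Test}), its probability under $P$ is at most $e^{9r}(\sqrt\beta+\delta/\epsilon)\le2\beta^{1/4}$.
Sum over the list.
\end{proof}

\begin{corollary}\label{Cor:Dom}
There is a universal constant $C$ with the following property.
Let $\beta\le(3nN)^{-8}$, and take any learner as in Theorem~\ref{Thm:Main}(ii).
Give Algorithm~\ref{Alg} $\lceil C\ln(en)\rceil$ times as many records at each pair.
Then on every MDP, with probability at least $1-\beta^{1/8}$, its certified value is at least that of the other learner at every state.
\end{corollary}
\begin{proof}
Multiplying all counts by $k$ replaces $r$ by $r/k$ in Definition~\ref{Def:Robust}.
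For $k=\lceil C\ln(en)\rceil$ and $C$ large enough, $2304\ln(ekn)\ln(3knN/\beta)/k\le\ln(1/\beta)/36$.
The two parts of Theorem~\ref{Thm:Main} fail with total probability at most $\beta+2N\beta^{1/4}\le\beta^{1/8}$.
\end{proof}

\begin{remark}
The other learner may be designed for the particular MDP on which the comparison is made.
Theorem~\ref{Thm:Main}(ii) also bounds learners that report values in $I$ off the grid.
Rounding such a certificate up to $\cG$ gives a certificate for the preference obtained by rounding $\rho$ up to $\cG$.
\end{remark}

\subsection{Minimax Optimality}

A learner that ignores the data is perfect on some MDP, so a comparison on every MDP needs a condition such as soundness.
We now remove that condition and compare worst cases.

\begin{assumption}\label{As:Contr}
There is $\bar\gamma<1$ with $|B(p,V)-B(p,V')|\le\bar\gamma\|V-V'\|_\infty$ for all $p$ and all $V,V'\in I^\cS$.
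We put $H:=1/(1-\bar\gamma)$.
\end{assumption}

Let $A\ge2$, and let $n_{sa}=n\ge2$ for all pairs.
Define
\[
\mathfrak R:=\inf\,\sup_P\,\EE\|V^*-V^{\hat\pi}\|_\infty ,
\]
where the infimum is over all $(\epsilon,\delta)$-private algorithms that output a policy $\hat\pi$.
A \emph{chain} $p=(p_s)_{s\in\cS}$ is an MDP with one action, and $V_p$ denotes its value.
Let
\[
\omega(x):=\sup\big\{\|V_p-V_q\|_\infty:\ \De(p_s,q_s)\le x\text{ for all }s\big\}.
\]

Cut the segment from $p$ to $q$ into $k$ equal pieces.
The ends of each piece have the form $\frac1kp+(1-\frac1k)p'$ and $\frac1kq+(1-\frac1k)p'$.
Joint convexity of $\De$ therefore gives
\begin{equation}\label{Eq:Sub}
\omega(kx)\le k\,\omega(x),\qquad k=1,2,\dots
\end{equation}

\begin{theorem}\label{Thm:Minimax}
Under Assumptions~\ref{As:Bound} and~\ref{As:Contr}, for $0\le\delta\le\epsilon/(4S)$,
\[
\frac{c}{\ln(2S)}\,\omega(1/n)\ \le\ \mathfrak R\ \le\ C\ln^2(SAHn)\,\omega(1/n),
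\]
where $c,C>0$ are universal.
The upper bound is attained by Algorithm~\ref{Alg}.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Shrink $I$ so that its ends are the values of the chains with constant rewards $R_-$ and $R_+$.
Both assumptions still hold, and values are unchanged because fixed points are unique.
Since $\De\le1$, the length of $I$ satisfies $|I|\le\omega(1)\le n\,\omega(1/n)$.
Use a grid with $\lceil Hn\rceil$ steps of equal size $\zeta$, and take $\beta=1/n$.
Let $U=U_r(P)$, with $r$ as in Theorem~\ref{Thm:Main}(i).

If $U(s)<v_+$, raising $U(s)$ by $\zeta$ keeps the other states supported, so it must leave $s$ unsupported.
By monotonicity, there is then a law $q_s$ with $\De(P_{s\pi^*(s)},q_s)\le r/n$ and $B(q_s,U)\le U(s)+\zeta$.
If $U(s)=v_+$, the law $q_s=P_{s\pi^*(s)}$ has these properties.
With $d=\|(V_q-U)_+\|_\infty$, we obtain
\[
V_q(s)\le B\big(q_s,\max\{V_q,U\}\big)\le U(s)+\zeta+\bar\gamma d .
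\]
So $d\le H\zeta\le|I|/n$, and $V^*\le U+\omega(r/n)+|I|/n$.
By Theorem~\ref{Thm:Main}(i) and (\ref{Eq:Sub}), the expected error is at most $\omega(r/n)+2|I|/n\le(\lceil r\rceil+2)\,\omega(1/n)$.

\emph{Lower bound.}
Fix two chains within $\De$-distance $1/(30n)$ at every state, and a state $s_0$.
Insert the intermediate chain of Lemma~\ref{Lem:Div}(iii).
One of the two resulting pairs retains at least half of the difference in value at $s_0$.
Call that pair $p^+,p^-$, with $V_{p^+}(s_0)\ge V_{p^-}(s_0)$.
One of the following holds:
\begin{enumerate}
\item[(a)] for all $s$, one of $p_s^+,p_s^-$ has $\chi^2$-divergence at most $1/(5n)$ from the other;
\item[(b)] for all $s$, $\TV(p_s^+,p_s^-)\le1/(10n\epsilon)$.
\end{enumerate}
For $\Gamma\subseteq\cS$, let $J(\Gamma)$ be the optimal value at $s_0$ when $p^-_s$ is available everywhere and $p^+_s$ is also available for $s\in\Gamma$.
Then $J$ is nondecreasing, and $\Delta:=J(\cS)-J(\emptyset)\ge V_{p^+}(s_0)-V_{p^-}(s_0)$.

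We draw a random MDP.
Include each state in $\Gamma$ independently with probability $y$, and let $f(y)=\EE J(\Gamma)$.
For $s\in\Gamma$, choose $a_s\in\{1,2\}$ uniformly and independently, and give this action the law $p_s^+$.
All other actions at all states have the law $p^-_s$.
Then $V^*(s_0)=J(\Gamma)$ and $V^{\hat\pi}(s_0)\le J(\hat\Gamma)$, where $\hat\Gamma=\{s\in\Gamma:\hat\pi(s)=a_s\}$.

We claim that, given $\Gamma$, there is a random set $\Gamma'$ that keeps each state of $\Gamma$ independently with probability $3/4$ and satisfies $\PP(\hat\Gamma\not\subseteq\Gamma')\le|\Gamma|\delta/(4\epsilon)$.

In case (a), the $n$-fold products of $p_s^+$ and $p_s^-$ are within total variation $\frac12\sqrt{e^{1/5}-1}<\frac14$.
The laws of $D_s$ for $a_s=1$ and $a_s=2$ are therefore within $\frac12$.
We can generate $D_s$ by tossing a fair coin and, on heads, drawing from a law that does not depend on $a_s$.
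Given all coins, all data, and $\hat\pi$, the variables $a_s$ at states with heads remain independent and uniform.
Let $\Gamma'$ consist of the states with tails and the states with heads at which $a_s=\min\{\hat\pi(s),2\}$.
This set has the required law and contains $\hat\Gamma$.

In case (b), order $\Gamma$ and let $\psi_s=\PP(a_s=\hat\pi(s)\mid\hat\pi,(a_t)_{t<s})$.
Given $(a_t)_{t<s}$, let $Q_i$ be the law of $\hat\pi$ when $a_s=i$.
Two applications of (\ref{Eq:KV}) and $e^{0.6}<2$ give $Q_i(O)\le2Q_{3-i}(O)+\delta/\epsilon$ for all $O$.
By Bayes' rule,
\[
\EE\big[(\psi_s-\tfrac34)_+\,\big|\,(a_t)_{t<s}\big]=\frac18\sum_{i=1}^2\ \sum_{\pi:\pi(s)=i}\big(Q_i(\pi)-3Q_{3-i}(\pi)\big)_+\le\frac{\delta}{4\epsilon}.
\]
Generate $\hat\pi$ first and then the $a_s$ in order, using independent uniform variables $\upsilon_s\in[0,1]$, so that $s\in\hat\Gamma$ exactly when $\upsilon_s<\psi_s$.
The set $\Gamma'=\{s\in\Gamma:\upsilon_s<3/4\}$ proves the claim.

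Averaging over the random MDP now gives
\[
\mathfrak R\ge f(y)-f(3y/4)-\Delta yS\delta/(4\epsilon).
\]
Sum this over $y=(3/4)^j$ for $0\le j<k:=\lceil\log_{4/3}(2S)\rceil$.
At $y=(3/4)^k$ the set $\Gamma$ is empty with probability at least $\frac12$, so $f(1)-f((3/4)^k)\ge\Delta/2$.
Hence $k\mathfrak R\ge\Delta/2-\Delta S\delta/\epsilon\ge\Delta/4$.
Taking the supremum over the chains and $s_0$ gives $\mathfrak R\ge\omega(1/(30n))/(8k)$.
Now apply (\ref{Eq:Sub}).
\end{proof}

\section{Evaluation for CPT Preferences}\label{Sec:Eval}

This section computes the minimax tradeoff for probability weighting.
Let rewards lie in $[0,1]$, let $S\ge2$ and $\frac12\le\gamma<1$, and take
\[
\rho(X)=\int_0^\infty w\big(\PP(X>t)\big)\,dt,\qquad X\ge0 .
\]
Both assumptions hold with $H=1/(1-\gamma)$ and $I=[0,H]$.
We write $\De(y,y')$ for the divergence between Bernoulli laws.

\begin{lemma}\label{Lem:Var}
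For every weighting function $w$,
\[
\omega(x)\le11H^2K\sqrt{\ln(eH)},\qquad K:=\sup_{\De(y,y')\le x}\frac{|w(y)-w(y')|}{\sqrt{1+Hw(y)(1-w(y))}} .
\]
\end{lemma}
\begin{proof}
Let $b=K\sqrt{\ln(eH)}$.
We may assume $b\le1/H$, since $\omega\le H$.
Take chains $p,q$ within distance $x$, and put $V=V_p$ and $W=V+bV^2$.
Fix $s$, and let $X=R+\gamma V(s')\in[0,H]$.
Since $\gamma V(s')^2\ge(X-R)^2\ge X^2-2H$,
\[
B(q_s,W)\ge\int_0^H(1+2bt)\,w\big(q_s(X>t)\big)\,dt-2bH .
\]
The function $g(t)=w(p_s(X>t))$ is the tail of a random variable in $[0,H]$ with mean $v=V(s)$.
Let $\varsigma^2$ be its variance, so that $\int_0^H(1+2bt)g\,dt=W(s)+b\varsigma^2$.
Lemma~\ref{Lem:Div}(i), the definition of $K$, and $1+2bt\le3$ give
\[
B(q_s,W)\ge W(s)+b\varsigma^2-2bH-3K\int_0^H\sqrt{1+Hg(1-g)}\,dt .
\]
We have $\varsigma^2\ge\int_0^H2|t-v|\,g(1-g)\,dt$.
Applying the Cauchy--Schwarz inequality on $|t-v|\ge\sqrt H$, and $g(1-g)\le\frac14$ elsewhere, gives $\int_0^H\sqrt{g(1-g)}\,dt\le\sqrt H+\varsigma\sqrt{\ln H}$.
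Therefore
\[
B(q_s,W)\ge W(s)+b\big(\varsigma^2-3\varsigma\sqrt H-8H\big)\ge W(s)-11bH .
\]
On nonnegative vectors, $B$ is monotone and $B(q_s,W+a)=B(q_s,W)+\gamma a$ for constants $a\ge0$.
Iterating gives $V_q\ge W-11bH^2\ge V_p-11bH^2$.
Exchange $p$ and $q$ to finish.
\end{proof}

Let $\bar y=\min\{y,1-y\}$.
Below, $\lesssim$ and $\asymp$ hide constants that depend only on $w$.

\begin{corollary}\label{Cor:CPT}
Let $w$ be continuous, with $w'(y)\asymp\bar y^{\,\eta-1}$ on $(0,1)$ for some $\eta\in[\frac12,1]$.
For $\delta\le\epsilon/(4S)$, up to logarithmic factors,
\[
\mathfrak R\asymp\min\Big\{H,\ \frac{H^{1+1/(2\eta)}}{\sqrt n}+\frac{H^2}{(n\epsilon)^\eta}\Big\}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{Thm:Minimax}, it suffices to estimate $\omega(x)$ for $x=1/n$.

Let $\De(y,y')\le x$ and $t=|y-y'|$.
Then $t^2\le x(2\bar y+2t/\epsilon)$, so $t\le4x/\epsilon$ or $t\le2\sqrt{x\bar y}$.
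Integrating $w'$ gives $|w(y)-w(y')|\lesssim\min\{t^\eta,t\bar y^{\,\eta-1}\}$ and $w(y)(1-w(y))\asymp\bar y^{\,\eta}$.
Since $0\le1-1/(2\eta)\le\frac12$,
\[
\bar y^{\,\eta-1/2}=H^{1/(2\eta)-1}(H\bar y^{\,\eta})^{1-1/(2\eta)}\le H^{1/(2\eta)-1}\sqrt{1+H\bar y^{\,\eta}} .
\]
Thus $K\lesssim(x/\epsilon)^\eta+\sqrt x\,H^{1/(2\eta)-1}$, and Lemma~\ref{Lem:Var} gives the upper bound.

For the lower bound, consider a state with reward $0$ that moves with probability $y$ to an absorbing state with reward $1$, and otherwise stays.
Its value is $\gamma H^2w(y)/(1+\gamma Hw(y))$.
Comparing $y=0$ with $y=\min\{1,x/(2\epsilon)\}$ gives $\omega(x)\gtrsim\min\{H,H^2(x/\epsilon)^\eta\}$.
Next compare $y_0=H^{-1/\eta}/4$ with $y_0+t$, where $t=\min\{y_0,\sqrt{xy_0}\}$.
The divergence is at most $t^2/y_0\le x$, and $Hw\lesssim1$ at both points.
The values therefore differ by $\gtrsim H^2ty_0^{\eta-1}\asymp\min\{H,H^{1+1/(2\eta)}\sqrt x\}$.
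\end{proof}

The weights (\ref{Eq:TK}) satisfy the hypothesis when $\frac12<\eta\le1$.
Indeed, $w'/w$ lies between $(\eta-\frac12)/y$ and $\eta/y$ for $y\le\frac12$, and is of order $(1-y)^{\eta-1}$ for $y\ge\frac12$.
Table~\ref{Tab} lists the resulting sample sizes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Weighting function & Cost of sampling & Cost of privacy\\ \hline\hline
Exponent $\eta$ & $H^{2+1/\eta}/\alpha^2$ & $(H^2/\alpha)^{1/\eta}/\epsilon$\\ \hline
$\eta=1$ (expectation) & $H^3/\alpha^2$ & $H^2/(\alpha\epsilon)$\\ \hline
$\eta=0.69$ & $H^{3.45}/\alpha^2$ & $H^{2.90}/(\alpha^{1.45}\epsilon)$\\ \hline
$\eta=0.61$ & $H^{3.64}/\alpha^2$ & $H^{3.28}/(\alpha^{1.64}\epsilon)$\\ \hline
\end{tabular}
\caption{Records per state-action pair for error $\alpha\le c_wH/\ln(2S)$, where $c_w>0$ depends only on $w$. The sum of the two costs is necessary and sufficient up to logarithms. Exponents are rounded.}
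\label{Tab}
\end{table}

We make three observations.
\begin{itemize}
\item Probability weighting changes the exponent in the cost of privacy. Privacy hides events that occur in fewer than about $1/\epsilon$ records, and CPT overweights such rare events.

\item The same exponents hold for the curved utilities of \cite{source} when all rewards have one sign.
For gains, let $v_-$ and $v_+$ be the positive solutions of $v=(\gamma v)^{0.88}$ and $v=(1+\gamma v)^{0.88}$.
On $I$, the derivative of $(R+\gamma v)^{0.88}$ in $v$ is at most $0.88$, so Assumption~\ref{As:Contr} holds.
For fixed $\gamma$, contraction bounds $\omega(x)$ by a multiple of $\sup_{\De(y,y')\le x}|w(y)-w(y')|$, and one state with Bernoulli rewards gives the reverse bound.
For $n\epsilon\ge1$, the optimal error is thus $n^{-1/2}+(n\epsilon)^{-0.61}$ up to logarithms.
For losses, $0.69$ replaces $0.61$ by symmetry.

\item The choice of weighting function matters. For Prelec's function $w(y)=\exp(-(\ln\frac1y)^\eta)$ with $0<\eta<1$ \cite{prelec}, the two-state chain above shows that the error decays more slowly than every power of $n$.
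\end{itemize}

\section{Conclusion}\label{Sec:Con}

We showed that a monotone Bellman equation can be solved privately without paying for the iterations that solve it.
This led to a characterization of the privacy-utility tradeoff for CPT and all other monotone recursive preferences.
On every MDP, the best privately certifiable value is a robust value for the divergence $\De$, and one polynomial-time algorithm attains it with a logarithmic factor more data.
For contractive preferences, the same algorithm is minimax optimal up to logarithms.

Our results concern finite state spaces, deterministic stationary policies, and sample counts fixed in advance.
A user who contributes $k$ records is protected by running the algorithm with $\epsilon/k$.
It remains open whether approximate privacy allows $\sqrt k$ in place of $k$ when those records belong to different states.
Continuous state spaces and general-sum games are further directions.

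\begin{thebibliography}{99}
\bibitem{tk} A.~Tversky and D.~Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{Journal of Risk and Uncertainty}, vol.~5, pp.~297--323, 1992.
\bibitem{dr} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Foundations and Trends in Theoretical Computer Science}, vol.~9, pp.~211--407, 2014.
\bibitem{source} A.~Rajabi, B.~Ramasubramanian, A.~Al Maruf, and R.~Poovendran, ``Privacy-preserving reinforcement learning beyond expectation,'' arXiv:2203.10165, 2022.
\bibitem{jie} C.~Jie, L.~A. Prashanth, M.~Fu, S.~Marcus, and C.~Szepesv\'ari, ``Stochastic optimization in a cumulative prospect theory framework,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, 2018.
\bibitem{beyond} B.~Ramasubramanian, L.~Niu, A.~Clark, and R.~Poovendran, ``Reinforcement learning beyond expectation,'' in \emph{IEEE CDC}, 2021.
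\bibitem{borkar} V.~S. Borkar and S.~Chandak, ``Prospect-theoretic Q-learning,'' \emph{Systems \& Control Letters}, vol.~156, 2021.
\bibitem{deng} Z.~Deng, S.~Khan, and S.~Zou, ``Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model,'' arXiv:2503.08934, 2025.
\bibitem{bahrami} A.~Bahrami, O.~Mortensen, and M.~S. Talebi, ``Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model,'' arXiv:2610.06931, 2026.
\bibitem{oce} O.~Mortensen and M.~S. Talebi, ``On the sample complexity of discounted reinforcement learning with optimized certainty equivalents,'' arXiv:2605.21763, 2026.
\bibitem{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi, ``The curious price of distributional robustness in reinforcement learning with a generative model,'' arXiv:2305.16589, 2023.
\bibitem{balle} B.~Balle, M.~Gomrokchi, and D.~Precup, ``Differentially private policy evaluation,'' in \emph{ICML}, 2016.
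\bibitem{wang} B.~Wang and N.~Hegde, ``Privacy-preserving Q-learning with functional noise in continuous spaces,'' in \emph{NeurIPS}, 2019.
\bibitem{vietri} G.~Vietri, B.~Balle, A.~Krishnamurthy, and Z.~S. Wu, ``Private reinforcement learning with PAC and regret guarantees,'' in \emph{ICML}, 2020.
\bibitem{qiao} D.~Qiao and Y.-X. Wang, ``Near-optimal differentially private reinforcement learning,'' in \emph{AISTATS}, 2023.
\bibitem{he} Y.~He and X.~Zhou, ``Towards differentially private reinforcement learning with general function approximation,'' arXiv:2605.07049, 2026.
\bibitem{qiaooff} D.~Qiao and Y.-X. Wang, ``Offline reinforcement learning with differential privacy,'' in \emph{NeurIPS}, 2023.
\bibitem{asi} H.~Asi and J.~C. Duchi, ``Near instance-optimality in differential privacy,'' arXiv:2005.10630, 2020.
\bibitem{hopkins} S.~B. Hopkins, G.~Kamath, M.~Majid, and S.~Narayanan, ``Robustness implies privacy in statistical estimation,'' in \emph{STOC}, 2023.
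\bibitem{auz} H.~Asi, J.~Ullman, and L.~Zakynthinou, ``From robustness to privacy and back,'' in \emph{ICML}, 2023.
\bibitem{kcore} L.~Dhulipala, G.~Z. Li, and Q.~C. Liu, ``Near-optimal differentially private $k$-core decomposition,'' arXiv:2312.07706, 2023.
\bibitem{bekic} H.~Beki\'c, ``Definable operations in general algebras, and the theory of automata and flowcharts,'' in \emph{Programming Languages and Their Definition}, LNCS 177, Springer, 1984.
\bibitem{aky} A.~Agarwal, S.~Kakade, and L.~F. Yang, ``Model-based reinforcement learning with a generative model is minimax optimal,'' in \emph{COLT}, 2020.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye, ``Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model,'' arXiv:1806.01492, 2018.
\bibitem{rashid} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell, ``Bridging offline reinforcement learning and imitation learning: A tale of pessimism,'' in \emph{NeurIPS}, 2021.
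\bibitem{thomas} P.~Thomas and E.~Learned-Miller, ``Concentration inequalities for conditional value at risk,'' in \emph{ICML}, 2019.
\bibitem{canonne} C.~L. Canonne, G.~Kamath, A.~McMillan, A.~Smith, and J.~Ullman, ``The structure of optimal private tests for simple hypotheses,'' in \emph{STOC}, 2019.
\bibitem{kv} V.~Karwa and S.~Vadhan, ``Finite sample differentially private confidence intervals,'' in \emph{ITCS}, 2018.
\bibitem{vanparys} B.~P.~G. Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn, ``From data to decisions: Distributionally robust optimization is optimal,'' \emph{Management Science}, vol.~67, 2021.
\bibitem{donoho} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Annals of Statistics}, vol.~19, 1991.
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, vol.~91, 2013.
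\bibitem{tarski} A.~Tarski, ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific Journal of Mathematics}, vol.~5, pp.~285--309, 1955.
\bibitem{iyengar} G.~N. Iyengar, ``Robust dynamic programming,'' \emph{Mathematics of Operations Research}, vol.~30, 2005.
\bibitem{prelec} D.~Prelec, ``The probability weighting function,'' \emph{Econometrica}, vol.~66, pp.~497--527, 1998.
\end{thebibliography}
\end{document}
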